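# A Cube-root Law for the Countable-armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the countable-armed bandit, arms are drawn from an infinite population containing exactly $K$ types. The number $K$ is known, but the mean rewards and proportions of the types are not. Each instance admits logarithmic regret. We show that the regret averaged over instances is nevertheless polynomial as soon as $K\ge3$. For Bernoulli rewards and the uniform prior, we determine the optimal Bayes regret up to absolute constants, for every $K$ and every horizon $n$. It is of order $\log^3 n$ when $K=2$, and of order $\min\{K^{5/3}n^{1/3},\sqrt n\}$ when $K\ge 3$. The cause is that a near-tie between two inferior types is hard to distinguish from an undiscovered optimal type. If $K$ is uncertain by one, the rate becomes $\sqrt n$. We also find the regret exponent for every symmetric Dirichlet prior and every number of reward levels. Under the uniform prior, a third reward level restores polylogarithmic regret.

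## 1 Introduction

**Background and motivation.** Two classical results describe the average cost of learning with Bernoulli arms whose means are uniform on $[0,1]$. With a fixed number of arms, the optimal Bayes regret over $n$ plays is of order $\log^2 n$ (Lai, 1987). With an unlimited supply of arms, it is of order $\sqrt n$ (Berry et al., 1997). Large marketplaces lie between these cases. They offer more alternatives than can be tried, but the alternatives often fall into a few latent types.

**The countable-armed bandit problem.** Kalvit and Zeevi (2020, 2023) model this situation by a reservoir with exactly $K$ arm-types. A decision maker who holds $K$ arms with distinct means knows that one of them is optimal. From this observation they obtain $\mathcal O(\log n)$ regret on every instance, with a coefficient of order $K^3/\delta^2$ at most, where $\delta$ is the smallest gap between *any* two types. They ask whether comparisons among all the types are needed, how regret scales with $K$, and what happens when $K$ is only approximately known.

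Behind these questions is a more basic one: do finitely many types make an infinite-armed problem as easy as a finite-armed one? We answer it on the scale used by Lai and by Berry et al.

| Model | Optimal Bayes regret | Source |
|---|---|---|
| $K$ arms, $K$ fixed | $\log^2 n$ | Lai (1987) |
| Two types | $\log^3 n$ | Theorems 3, 5 |
| $K\ge3$ types | $\min\{K^{5/3}n^{1/3},\sqrt n\}$ | Theorems 1, 4 |
| $K$ or $K+1$ types | $\sqrt n$ | Theorems 2, 4 |
| A continuum of types | $\sqrt n$ | Berry et al. (1997) |

**Contributions.**

**(i) Complexity of regret.** The three middle rows hold up to absolute constants, uniformly in $n$ and $K$. The lower bounds apply to all policies. The polynomial rate comes from gaps between inferior types, which play no role in the finite-armed problem.

**(ii) Algorithm design.** Our policy tries to find all $K$ types at increasingly fine resolutions, and demands *less* confidence as the resolution becomes finer. It insures against a wrong conclusion by playing greedily on additional arms.

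**(iii) The role of the prior and the feedback.** For fixed $K$, we determine the exponent of $n$ under every symmetric Dirichlet prior on the proportions and every number of reward levels (Theorem 6). With binary rewards and $K\ge3$, it is positive for all these priors.

**Extant literature on bandits with many arms.** Bonald and Proutière (2013) found the sharp constant in the model of Berry et al. Bayati et al. (2020) analyzed greedy play on a subsample through the event that a good arm's running average never falls below a given level. We use that idea in Lemmas 4 and 5. Zhu and Nowak (2020), de Heide et al. (2021) and Ji et al. (2026) prove that one cannot fully adapt to an unknown proportion of optimal arms when the number of types is unrestricted. Hiding a rare optimal type, as in this line of work, is one half of our lower bound.

For two types, Jamieson et al. (2016) find a better arm without knowing the gap or the proportion, at a logarithmic overhead. Thuot et al. (2024) collect cluster representatives one at a time, as our policy does. For fixed $K\geq 3$, running UCB1 (Auer et al., 2002) on $\sqrt n$ arms gives Bayes regret $\tilde{\mathcal O}(\sqrt n)$. We know of no earlier bound with a smaller exponent, and of no earlier polynomial lower bound.

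**Outline of the paper.** Section 2 defines the model. Section 3 states the lower bounds, and Section 4 presents the policies and their guarantees. All proofs are in the appendices.

## 2 Problem formulation

An *instance* is an unordered collection $\nu=\{(\mu_i,\alpha_i):1\le i\le K\}$ of distinct means $\mu_i\in[0,1]$ and positive proportions $\alpha_i$ that sum to one. Let $\mu^*$ be the largest mean, $\alpha_*$ its proportion, and $\Delta$ the gap between the two largest means. Let $g_{ii'}=|\mu_i-\mu_{i'}|$ and $\delta=\min_{i\ne i'}g_{ii'}$.

Arms $1,2,\dots$ have independent, unobserved types with law $\boldsymbol\alpha$. An arm of type $i$ yields independent Bernoulli$(\mu_i)$ rewards. In each of $n\ge2$ periods, a policy $\pi$ either replays an old arm or queries and plays the next new arm. It may randomize, and it may depend on $n$ and $K$. Its expected regret is
$$R_n^\pi(\nu)=\mathbb E_\nu\sum_{t=1}^n\big(\mu^*-\text{mean of the arm played at time }t\big).$$

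Under the *uniform prior* $\Pi_K$, the means are independent and uniform on $[0,1]$, and $\boldsymbol\alpha$ is independently uniform on the simplex. The Bayes regret of $\pi$ and its optimal value are
$$B_n^\pi(K)=\int R_n^\pi\,d\Pi_K,\qquad B_n(K)=\inf_\pi B_n^\pi(K).$$
Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Lower bounds for arbitrary policies

### 3.1 Achievable performance w.r.t. $n$ and $K$: The cube-root law

**Theorem 1 (Lower bound when $K\ge3$).** For all $K\ge3$ and $n\geq 2$,
$$B_n(K)\ge c\min\{K^{5/3}n^{1/3},\sqrt n\}.$$

**Discussion.** The proof, in Appendix B, formalizes the following dilemma. A policy that sees only $K-1$ types has two explanations to consider. Either two inferior types nearly coincide, or the optimal type is rare and has not appeared. Suppose it spends $m$ inferior plays before giving up.

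These plays cannot resolve a near-tie of width below $\sqrt{K/m}$. For $m\ge K^5$, such a tie has prior probability about $K^{5/2}/\sqrt m$, so the wasted plays cost $K^{5/2}\sqrt m$ on average. Giving up misses an optimal type of proportion below $1/m$, which costs $n/m$ on average. Balancing the two terms gives $K^{5/3}n^{1/3}$.

**Distinction from classical MAB.** Theorem 1 is compatible with logarithmic regret on each instance. It shows that the coefficient in any such guarantee must have a heavy tail. Indeed, no bound $R_n^\pi(\nu)\le A(\nu)n^\theta$ with $\theta<1/3$ and $\int A\,d\Pi_K<\infty$ can hold for all $n$ and $\nu$.

### 3.2 Achievable performance when $K$ is approximate

**Theorem 2 (The price of miscounting by one).** For every $K\ge2$ and every policy $\pi$,
$$\big(B_n^\pi(K)+K\big)\,B_n^\pi(K+1)\ge cn
\qquad\text{and}\qquad
\max\{B_n^\pi(K),B_n^\pi(K+1)\}\ge c\sqrt n .$$

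Theorem 4 attains $\sqrt n$ with no knowledge of $K$. Thus, when $K$ and $K+1$ are equally likely, the approximate count does not improve the order of regret. The proof is in Appendix C.

### 3.3 Achievable performance when $K=2$

With two types, any near-tie involves the optimal type and is cheap to investigate. The problem is still harder than the two-armed bandit.

**Theorem 3 (Lower bound when $K=2$).** $B_n(2)\ge c\log^3n$.

The additional logarithm arises because a search for rare arms must divide its effort among logarithmically many gap scales. See Appendix D.

## 4 Rate-optimal policies

### 4.1 Counting types at increasing resolution

The policy uses three subroutines. Each call ignores all earlier rewards. The first is a two-threshold test in the spirit of Kalvit and Zeevi (2023), with linear boundaries.

> **DUEL$(\eta,\lambda)$**, for two given arms, $0<\eta\le1$ and $\lambda\ge1$.
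> At each step $t=1,2,\dots$, play both arms. Let $S_t$ be the difference of their total rewards.
> 1. If $|S_t|\ge\eta t+\lambda/\eta$, return *distinct*.
> 2. Otherwise, if $t\ge\eta^{-2}$ and $|S_t|<2\eta t$, return *unresolved*.

> **CENSUS$(\varepsilon,\beta)$**. Start with an empty consideration set $\mathcal A$. For $j=1,\dots,\lceil1/\varepsilon\rceil$:
> 1. Set $\eta_j=\varepsilon\max(1,j/K)^{3/4}$ and $\lambda_j=\log(2j/\beta)$.
> 2. Query a new arm and run DUEL$(\eta_j,\lambda_j)$ against each member of $\mathcal A$.
> 3. Add the arm to $\mathcal A$ if every duel returns *distinct*. If $|\mathcal A|=K$, return $\mathcal A$.
>
> If the loop ends, return *failure*.

> **PLAY$(\mathcal A,m)$**. Play $m$ new arms and the arms of $\mathcal A$ once each. Thereafter play one of these arms with the largest index. The index of a new arm is its empirical mean. The index of an arm in $\mathcal A$ with $s$ plays is its empirical mean plus $\sqrt{2\log n/s}$.

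> **Algorithm 1** (for $K\ge3$; halted after $n$ plays).
> 1. If $n<K^{10}$, run PLAY$(\emptyset,\lceil\sqrt n\rceil)$ until the end.
> 2. Otherwise set $\bar r=\lfloor\frac13\log_2(n/K^{10})\rfloor$ and
> $$\varepsilon_r=2^{-r}K^{-2},\qquad \beta_r=8^{r-\bar r}/K,\qquad m_r=4^rK^5 .$$
> 3. For $r=0,\dots,\bar r$, run CENSUS$(\varepsilon_r,\beta_r)$. If it returns a set $\mathcal A$, run PLAY$(\mathcal A,m_r)$ until the end.
> 4. If every census fails, run PLAY$(\emptyset,m_{\bar r})$ until the end.

**Discussion of Algorithm 1.** Later arms in a census are tested more coarsely, because a type is unlikely to be both rare and nearly tied. Later censuses tolerate more error. By then the policy has already spent about $m_r$ plays, so it can afford $m_r$ further arms as protection against a miscount. Together these choices avoid any logarithmic loss.

**Theorem 4 (Upper bound when $K\ge3$).** Algorithm 1 satisfies
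$$B_n^\pi(K)\le C\min\{K^{5/3}n^{1/3},\sqrt n\}.$$
Moreover, PLAY$(\emptyset,\lceil\sqrt n\rceil)$ has Bayes regret at most $C\sqrt n$ for every $K\ge2$.

**Remarks.** **(i)** Knowing $K$ improves the order of regret only when $n\gg K^{10}$. **(ii)** No coupon-collector factor $\log K$ appears. **(iii)** Restarting on doubling horizons gives an anytime policy with the same rate. **(iv)** The rates are unchanged under any prior whose density relative to $\Pi_K$ lies between two positive constants. The proof is in Appendix F.

### 4.2 Two types: A randomized resolution

The next policy gives each scale an equal share of time, as in the restart strategies of Luby et al. (1993).

> **Algorithm 2** (for $K=2$). Repeat the following trial.
> 1. Query two new arms.
> 2. Draw $h\in\{0,\dots,\lceil\log_2n\rceil+2\}$ with probability proportional to $4^{-h}$.
> 3. Run DUEL$(2^{-h},2\log n)$. If it returns *distinct*, commit to the arm that is ahead.

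**Theorem 5 (Upper bound when $K=2$).** For any reward laws on $[0,1]$, Algorithm 2 satisfies
$$R_n^\pi(\nu)\le\min\Big\{n\Delta,\frac{C\log n}{\alpha_*\Delta}\Big\}.$$
In particular, $B_n(2)\le C\log^3n$.

### 4.3 Other priors and richer feedback

Now let rewards take values in $\{0,1/d,\dots,1\}$. Draw the reward laws of the $K$ types independently and uniformly from the $d$-dimensional simplex. Independently, draw $\boldsymbol\alpha$ from Dirichlet$(a,\dots,a)$. Denote the optimal Bayes regret by $B_n(K,d,a)$. The model of Section 2 is the case $d=a=1$.

**Theorem 6 (The regret exponent).** Fix $K\ge2$, $d\ge1$ and $a>0$, and let
$$\rho=\begin{cases}1/(1+2a)&\text{if }K\ge3,\ d=1\text{ and }a>1/2,\\ \max(1-a,0)&\text{otherwise.}\end{cases}$$
Then $cn^\rho\le B_n(K,d,a)\le Cn^\rho(1+\log n)^C$, where $c$ and $C$ depend only on $(K,d,a)$.

**Discussion.** At $a=1$ and $K\geq 3$, binary feedback costs $n^{1/3}$, whereas three reward levels give polylogarithmic regret. With three levels, two types with similar means can usually be told apart by their reward laws. The proof, in Appendix H, compares $a$ with $d/2$. The same comparison decides whether redundant components of an overfitted Bayesian mixture vanish or merge (Rousseau and Mengersen, 2011).

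## 5 Concluding remarks and open problems

With binary rewards and at least three types, the countable-armed bandit has its own average-case rate. That rate is polynomially separated from both the finite-armed and the infinite-armed rates, and attaining it requires the exact number of types.

We have not determined whether $n^{-1/3}B_n(K)$ converges, or the powers of $\log n$ in Theorem 6. It would also be useful to know whether a posterior-based rule can attain the cube-root rate without an explicit census.

## References

- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 2002.
- M. Bayati, N. Hamidi, R. Johari and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.
- D. Berry, R. Chen, A. Zame, D. Heath and L. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics* 25, 1997.
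- T. Bonald and A. Proutière. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *NeurIPS*, 2013.
- R. de Heide, J. Cheshire, P. Ménard and A. Carpentier. Bandits with many optimal arms. *NeurIPS*, 2021.
- K. Jamieson, D. Haas and B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037, 2016.
- K. Ji, Q. Di, Q. Zhao, H. Zhao and Q. Gu. Bandits with multiple optimal arms: Minimax regret and non-adaptivity. arXiv:2609.38659, 2026.
- A. Kalvit and A. Zeevi. From finite to countable-armed bandits. *NeurIPS*, 2020.
- A. Kalvit and A. Zeevi. Complexity analysis of a countable-armed bandit problem. *ALT*, 2023.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15, 1987.
- M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47, 1993.
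- S. Richardson and P. Green. On Bayesian analysis of mixtures with an unknown number of components. *JRSS B* 59, 1997.
- J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *JRSS B* 73, 2011.
- V. Thuot, A. Carpentier, C. Giraud and N. Verzelen. Active clustering with bandit feedback. arXiv:2406.11485, 2024.
- Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.

## Supplementary material: General organization

1. Appendix A contains auxiliary results for the lower bounds.
2. Appendices B, C and D prove Theorems 1, 2 and 3.
3. Appendix E analyzes the three subroutines.
4. Appendices F, G and H prove Theorems 4, 5 and 6.

## A Auxiliary results used in the lower bounds

Let $\xi$ be an instance with $k\ge2$ types. We add a type to it in two ways, which resemble the split and birth moves of Richardson and Green (1997).

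- The instance $\xi^{i,\theta,y}$ replaces type $i$ by the two types $(\mu_i,(1-\theta)\alpha_i)$ and $(\mu_i+y,\theta\alpha_i)$.
- The instance $\xi_{x,z}$ multiplies all proportions by $1-x$ and adds the type $(z,x)$.

In this appendix, $\mu^*$ and $\delta$ refer to $\xi$. Define
$$G=\{i:\mu_i\in[1/4,1/2]\},\qquad w_i=\min(\alpha_i,1/k),\qquad W=\sum_{i\in G}w_i .$$

**Lemma 1 (The two alternatives).** Suppose $\mu^*\ge3/4$ and $W\ge1/32$. For any policy and any integer $m\ge1$, at least one of the following holds, where $R=R_n^\pi$.

(i) $R(\xi_{x,z})\ge n(z-\mu^*)/4$ for all $x\le1/(128m)$ and $z>\mu^*$.

(ii) $R(\xi)\ge m/8$, and $\sum_{i\in G}\alpha_iR(\xi^{i,\theta,y})\ge m/1024$ for all $\theta$ and all $0<y\le\min\{1/8,\sqrt{k/m}/256\}$.

*Proof.* Let $E$ be the event that arms with types in $G$ receive at least $m$ plays in total.

Suppose $\mathbb P_\xi(E)\le1/2$, and let $M$ be the number of arms queried. On $E^c$, $M$ is less than the position of the $m$th arm with a type in $G$. That position has mean at most $32m$. Generate $\xi_{x,z}$ from $\xi$ by replacing each arm, independently with probability $x$, by an arm of mean $z$. The two runs coincide if none of the first $M$ arms is replaced. This has probability
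$$\mathbb E_\xi(1-x)^M\ge\mathbb P_\xi(E^c)-x\,\mathbb E_\xi[M\mathbf 1_{E^c}]\ge\tfrac12-32mx\ge\tfrac14 .$$
On that event every play costs at least $z-\mu^*$, which gives (i).

Suppose instead that $\mathbb P_\xi(E)>1/2$. Then $R(\xi)\ge m/8$. Generate $\xi^{i,\theta,y}$ by marking each type-$i$ arm with probability $\theta$ and raising the means of marked arms by $y$. Call the resulting law $\mathbb P_i$, and keep defining $E$ through the original types. Attach the same marks, without effect, under $\mathbb P_\xi$.

Stop at the $m$th play of a type in $G$, or at time $n$ if there is none. Let $N_i$ count the plays of type $i$ until then. The types, the marks and the stopped history determine $E$. Since $\mathrm{kl}(\mu_i,\mu_i+y)\le6y^2$, the chain rule bounds the divergence between their laws under $\mathbb P_\xi$ and $\mathbb P_i$ by $6y^2\mathbb E_\xi N_i$. We also have $\sum_iw_i^2\le1/k$ and $\sum_{i\in G}N_i\le m$. The Pinsker and Cauchy–Schwarz inequalities give
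$$\sum_{i\in G}w_i\mathbb P_i(E)\ge\frac W2-y\sum_{i\in G}w_i\sqrt{3\,\mathbb E_\xi N_i}\ge\frac1{64}-y\sqrt{\frac{3m}k}\ge\frac1{128}.$$
On $E$ the regret is at least $m/8$. Since $\alpha_i\ge w_i$, (ii) follows. ∎

**Lemma 2 (Prior mass).** Let $K=k+1$ and $0<\varepsilon\le\varepsilon_0:=1/(1024k^2)$. For every nonnegative measurable function $R$ of an instance,
$$\int R\,d\Pi_K=Kk\int\!\int_0^1\!\int_{\mu^*}^1(1-x)^{k-1}R(\xi_{x,z})\,dz\,dx\,d\Pi_k(\xi),\tag{1}$$
$$\int R\,d\Pi_K\ge Kk\int_{\{\delta>2\varepsilon\}}\sum_{i\in G}\alpha_i\int_0^1\!\int_0^\varepsilon R(\xi^{i,\theta,y})\,dy\,d\theta\,d\Pi_k(\xi).\tag{2}$$
Furthermore, the set
$$\mathcal G=\{\xi:\ 3/4\le\mu^*\le1-1/(8k),\ W\ge1/32,\ \delta>2\varepsilon_0\}$$
satisfies $\Pi_k(\mathcal G)\ge1/128$.

*Proof.* For (1), choose the label of the optimal type in $K$ ways. Its proportion has density $k(1-x)^{k-1}$. The other proportions, once normalized, are uniform on the simplex and independent of it.

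For (2), consider for each ordered pair $(u,v)$ the event that $0<\mu_v-\mu_u<\varepsilon$ and that the means other than $\mu_v$ are more than $2\varepsilon$ apart. These $Kk$ events are disjoint and symmetric. On the event for $(k,K)$, substitute $\alpha'_k=\alpha_k+\alpha_K$ and $\theta=\alpha_K/\alpha'_k$. The uniform density $k!$ becomes $k\alpha'_k\cdot(k-1)!$. Averaging over the label of the merged type turns the weight $k\alpha'_k$ into a sum over $i$ with weights $\alpha'_i$. Keeping only $i\in G$ gives (2).

Finally, the condition on $\mu^*$ has probability $(1-1/(8k))^k-(3/4)^k\ge5/16$. Given such a value of $\mu^*$, each of the other $k-1$ types lies in $G$ with probability at least $1/4$. Independently of the means,
$$\mathbb Ew_i=\frac{1-(1-1/k)^k}{k}\ge\frac1{2k}.$$
Hence $\mathbb E[W\mid\mu^*]\ge1/16$. As $W\le1$, we get $\mathbb P(W\ge1/32\mid\mu^*)\ge1/32$. A union bound gives $\mathbb P(\delta\le2\varepsilon_0)\le2k^2\varepsilon_0=1/512$. Therefore $\Pi_k(\mathcal G)\ge5/512-1/512$. ∎

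## B Proof of Theorem 1

Let $k=K-1$, let $m\ge k$, and set $\varepsilon=\min\{\varepsilon_0,\sqrt{k/m}/256\}$. Fix a policy and $\xi\in\mathcal G$.

If alternative (i) of Lemma 1 holds, the contribution of $\xi$ to (1) is at least
$$Kk\cdot\frac1{256m}\cdot\frac n8\cdot\frac1{(8k)^2}\ge\frac{cn}m.\tag{3}$$
If (ii) holds, its contribution to (2) is at least
$$Kk\,\varepsilon m/1024\ge c\min\{m,K^{5/2}\sqrt m\}.$$
Adding (1) and (2) and using $\Pi_k(\mathcal G)\ge1/128$, we obtain
$$B_n(K)\ge c\min\{m,\ K^{5/2}\sqrt m,\ n/m\}.$$
Write $Q=\min\{K^{5/3}n^{1/3},\sqrt n\}$. If $K\le50\lceil\sqrt n\rceil$, take $m=\max\{K,\lceil n/Q\rceil\}$. Then $n/Q\le m\le100n/Q$, and all three terms are at least $Q/100$.

If $K>50\lceil\sqrt n\rceil$, we argue directly with $m=\lceil\sqrt n\rceil$. The mean of each arm is marginally uniform. The following three events therefore have probabilities at least $9/10$, $9/10$ and $4/5$:

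- $\mu^*\ge1-1/(20m)$;
- the first $m$ arms all have means at most $1-1/(10m)$;
- at least half of the first $m$ arms have means at most $9/10$.

On their intersection, a run that plays all of the first $m$ arms has regret at least $m/40$. Any other run plays only among these arms, and has regret at least $n/(20m)$. Hence $B_n(K)\ge c\sqrt n$. ∎

## C Proof of Theorem 2

Apply Appendix A with $k=K$ and $m=K+\lceil2048B_n^\pi(K)\rceil$. By Markov's inequality, $R(\xi)\ge m/8$ has $\Pi_K$-probability at most $1/256$. Alternative (i) therefore holds on a subset of $\mathcal G$ of probability at least $1/256$. By (1) and (3), $B_n^\pi(K+1)\ge cn/m$, which is the first claim.

The second claim follows from the first when $K\le\sqrt n$. Otherwise it follows from Theorem 1 applied to $K+1$. ∎

## D Proof of Theorem 3

Fix a policy, $\mu\in[1/4,1/2]$ and a time $t<n$. Under $\mathbb P_0$, every arm has mean $\mu$. Under $\mathbb P$, a proportion $\alpha\le1/4$ of the arms instead has mean $\mu+\Delta$, where $\Delta\le1/8$. The prior density of $(\mu,\Delta,\alpha)$ on this range is $2$.

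### D.1 Bounding the divergence

Let $L_j=L_j(\Delta)$ be the likelihood ratio of $\mu+\Delta$ against $\mu$ for the rewards of arm $j$ observed by time $t$. The history has likelihood ratio $\prod_j(1+\alpha(L_j-1))$, and $\mathbb E_0L_j=1$. The divergence between its laws is therefore
$$\kappa:=\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)=\sum_j\mathbb E_0\,\psi\big(\alpha(L_j-1)\big),\qquad\psi(u)=u-\log(1+u)\geq 0.$$

Let $\varphi$ be the continuously differentiable function that vanishes below $4$ and has $\varphi''=\mathbf 1_{[4,5]}$. We have $\psi(u)\le u^2$ for $u\ge-1/2$, and $\psi(u)\le u$ for $u\ge0$. Using the first bound when $L\le8$ and the second when $L>8$ gives
$$\psi(\alpha(L-1))\le15\alpha^2(\sqrt L-1)^2+2\alpha\varphi(L).$$
For the first term,
$$\sum_j\mathbb E_0(\sqrt{L_j}-1)^2\le-\sum_j\mathbb E_0\log L_j\le6t\Delta^2.$$

For the second term, one play changes an arm's ratio $L$ by a centered amount of size at most $4\Delta L\le L/2$. This step can meet $[4,5]$ only if $L\in[2,10]$. By Taylor's theorem,
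$$\sum_j\mathbb E_0\varphi(L_j)\le800\,t\Delta^2w(\Delta).$$
Here $w(\Delta)$ is the expected fraction, under $\mathbb P_0$, of the first $t$ plays made on an arm whose current ratio lies in $[2,10]$. Thus
$$\kappa\le1600\,\alpha t\Delta^2\big(\alpha+w(\Delta)\big).\tag{4}$$

### D.2 Each play serves a bounded number of scales

We claim that
$$\int_0^{1/8}w(\Delta)\,\frac{d\Delta}\Delta\le6.\tag{5}$$
Fix a record of $s\ge1$ rewards from one arm, and set $f(\Delta)=\log L(\Delta)$ and $u=f'(0)$. Since $f(0)=0$ and $-16s\le f''\le-s$,
$$u\Delta-8s\Delta^2\le f(\Delta)\le u\Delta-s\Delta^2/2.$$
Suppose $f(\Delta)\in[\log2,\log10]$. Then $u>0$ and $\Delta\le2u/s$. If also $\Delta<u/(16s)$, then $u\Delta/2\le f(\Delta)\le u\Delta$. Hence $\Delta$ lies in
$$[u/(16s),\ 2u/s]\ \cup\ [(\log2)/u,\ (2\log10)/u].$$
This set has measure less than $6$ under $d\Delta/\Delta$. Averaging over the plays proves (5).

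### D.3 Putting everything together

Given the history, arm $j$ is optimal with $\mathbb P$-probability $\alpha L_j/(1+\alpha(L_j-1))$. This is at most $1/2$ for every arm on the event $A=\{\max_j\alpha(L_j-1)\le1/4\}$. Markov's inequality gives $\mathbb P_0(A^c)\le\kappa/\psi(1/4)\le40\kappa$. If $\kappa\le1/100$, Pinsker's inequality then gives $\mathbb P(A)\ge1/2$. In that case play $t+1$ has expected regret at least $\Delta/4$.

Let $t\ge8^8$, $I=[t^{-1/4},1/8]$ and $v=w+1/\log t$. Take $\Delta\in I$ and
$$\alpha\le\frac1{160000\,t\Delta^2v(\Delta)}.$$
Then $\alpha\le\min(1/4,1/\log t)$, so (4) gives $\kappa\le1/100$. Integrate the regret of play $t+1$ over these $(\alpha,\Delta)$. By Cauchy–Schwarz and (5), the result is at least
$$\frac ct\int_I\frac{d\Delta}{\Delta\,v(\Delta)}\ge\frac ct\cdot\frac{\big(\int_Id\Delta/\Delta\big)^2}{\int_Iv(\Delta)\,d\Delta/\Delta}\ge\frac{c\log^2t}t.$$
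Integrating over $\mu$ and summing over $t$ proves the theorem for large $n$. The first play has Bayes regret $1/6$, which covers the remaining $n$. ∎

## E Auxiliary results used in the analysis of the algorithms

**Lemma 3 (DUEL).** Consider two arms with rewards in $[0,1]$ whose means differ by $g\ge0$. Let $\tau$ be the number of steps in their duel.

(a) If $g=0$, the output is *distinct* with probability at most $2e^{-2\lambda}$. If $g>0$, it is *distinct* with the worse arm ahead with probability at most $e^{-2\lambda}$.

(b) If $g\ge4\eta$, the output is *unresolved* with probability at most $e^{-g^2/(8\eta^2)}$. Hence this probability is at most $e^{2-g^2/(8\eta^2)}$ for every $g$.

(c) $\mathbb E\tau\le6/\eta^2$ if $g\le\eta$, and $\mathbb E\tau\le4\lambda/(\eta g)$ if $g>\eta$.

*Proof.* Orient $S_t$ to have drift $g$. Hoeffding's lemma and Ville's inequality give, for either sign and all $u,h>0$,
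$$\mathbb P\big(\exists t:\ \pm(S_t-gt)\ge ut+h\big)\le e^{-2uh}.$$
Taking $u=\eta$ and $h=\lambda/\eta$ proves (a).

In (b), an unresolved duel has $gt-S_t>gt/2\ge gt/4+g/(4\eta^2)$ at some step. The same inequality applies.

For (c), first let $g\le\eta$. For $t\ge\eta^{-2}$ we have $\mathbb P(\tau>t)\le\mathbb P(|S_t|\ge2\eta t)\le2e^{-\eta^2t/2}$, and summing gives the bound. Next, one of the two stopping rules must apply once $t\ge\lambda/\eta^2$. So $\tau\le2\lambda/\eta^2$, which covers $\eta<g\le2\eta$. Finally, if $g>2\eta$, the walk $S_t-\eta t$ has drift at least $g/2$ and is at most $\lambda/\eta+1$ at time $\tau$. Wald's identity completes the proof. ∎

For each of the $m$ new arms in PLAY, let $\ell_j$ be the infimum of its running average over its entire infinite reward sequence. Define
$$D=\mu^*-\max_{j\le m}\ell_j,\qquad \phi_m(\nu)=\mathbb E_\nu\big[D\,\mathbf 1\{D>\Delta/2\}\big].$$
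By the strong law of large numbers, $D\ge0$ almost surely.

**Lemma 4 (PLAY).** Given $\nu$ and the types of the arms in $\mathcal A$, the expected regret of $n$ plays of PLAY$(\mathcal A,m)$ is at most
$$2m+|\mathcal A|\,U(\nu)+2n\,\phi_m(\nu)\,\mathbf 1\{\mathcal A\text{ has no optimal arm}\},$$
where $U(\nu)=2+\sum_{i\ne i'}\min\{ng_{ii'},\,32\log n/g_{ii'}\}$.

*Proof.* By Hoeffding's inequality, except with probability $2|\mathcal A|n^{-3}$, the average of the first $s$ rewards of each arm in $\mathcal A$ is within $\sqrt{2\log n/s}$ of its mean for all $s\le n$. The exceptional event contributes at most $|\mathcal A|$ to the regret. We work on its complement.

Let $D'=0$ if $\mathcal A$ contains an optimal arm, and $D'=D$ otherwise. The largest index is always at least $\mu^*-D'$. Consider an arm with mean $\mu$ and gap $g=\mu^*-\mu>0$, and suppose $g\ge2D'$. This arm is replayed only when its index is at least $\mu+g/2$.

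If it belongs to $\mathcal A$, it receives at most $\min\{n,1+32\log n/g^2\}$ plays. These cost at most $U(\nu)-1$.

If it is new, it receives at most $\sigma$ plays, where $\sigma$ is the first time its running average falls below $\mu+g/2$. Up to time $\sigma$, the sum of its rewards minus $\mu+g/2$ per play stays at least $-1$. That sum has drift $-g/2$, so optional stopping gives $g\,\mathbb E\sigma\le2$.

All other inferior arms cost less than $2D'$ per play, and they exist only when $D'>\Delta/2$. ∎

**Lemma 5 (Loss from greedy play).** For all $K\ge2$ and $m\ge1$, $\int\phi_m\,d\Pi_K\le30/m$.

*Proof.* Running averages form a reverse martingale. For an arm of mean $1-q$, Doob's maximal inequality therefore gives
$$\mathbb P(1-\ell_j>y)\le q/y.\tag{6}$$
Rank the types so that their means are $1-q_1>\dots>1-q_K$. The ranked proportions are still uniform on the simplex and independent of the $q_i$. Also $\mathbb Eq_i=i/(K+1)$.

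By (6), an arm of rank $i$ satisfies $1-\ell_j\le2q_i$ with probability at least $1/2$. Using extra randomness, tag some of the arms with this property, so that each arm is tagged with probability exactly $1/2$ whatever the instance and its type. The number $N$ of tagged arms is Binomial$(m,1/2)$. The event $N=0$ contributes at most $2^{-m}\le1/m$.

When $N\ge1$, let $r$ be the best rank of a tagged arm. It is independent of the $q_i$, and $D\le2q_r-q_1$. Represent the proportions as the spacings of $K-1$ uniform points, and the types as the cells containing further uniform points. This shows that $\mathbb E[r-1\mid N]=(K-1)/(N+1)$. Since $r\le2(r-1)$ for $r\ge2$,
$$\mathbb E[D;\,N\ge1,\,r\ge2]\le\frac{4(K-1)}{K+1}\,\mathbb E\frac1{N+1}\le\frac8m.$$

When $r=1$ we have $D\le q_1$. For $y\le q_1$, (6) shows that an optimal arm has $\ell_j\ge\mu^*-y$ with probability at least $y/(2q_1)$. As $\alpha_*$ has density at most $K$,
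$$\mathbb P(D>y\mid\boldsymbol\mu)\le\mathbb E\big[e^{-m\alpha_*y/(2q_1)}\mid\boldsymbol\mu\big]\le\frac{2Kq_1}{my}.$$
Integration gives $\mathbb E[D^{3/2};D\le q_1\mid\boldsymbol\mu]\le6Kq_1^{3/2}/m$. The variables $q_1$ and $\Delta$ are two spacings of $K$ uniform points, so
$$\mathbb E\big[q_1^{3/2}\Delta^{-1/2}\big]=\frac{\Gamma(5/2)\Gamma(1/2)}{K+1}.$$
Since $D\,\mathbf 1\{D>\Delta/2\}\le D^{3/2}\sqrt{2/\Delta}$, the case $r=1$ contributes at most $20/m$. ∎

**Lemma 6 (CENSUS).** Let $\varepsilon\le K^{-2}$ and $\beta\le1/K$. Define $V(\nu)=\sum_{i\ne i'}\alpha_ig_{ii'}^{-3/5}$.

(a) On every instance, the census returns a set without an optimal arm with probability at most $\beta$.

(b) Its probability of failure, averaged over $\Pi_K$, is at most $CK^2\varepsilon$.

(c) On instance $\nu$, its expected number of plays is at most $CK\big(\varepsilon^{-2}+\varepsilon^{-7/5}V(\nu)\log(1/\beta)\big)$.

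*Proof.* Condition on $\nu$ and on the types of all arms. Until $\mathcal A$ first contains two arms of one type, each new arm meets at most one member of its own type. By Lemma 3(a), a repeated type ever enters $\mathcal A$ with probability at most $\sum_j2e^{-2\lambda_j}\le\beta$. This proves (a).

It also shows that, when arm $j$ is examined, the expected number of members of any given type is at most $1+K\beta\le2$.

For (b), let $J_i$ be the position of the first arm of type $i$. If the census fails, some type $i$ is missing from $\mathcal A$. Then either $J_i>\lceil1/\varepsilon\rceil$, or arm $J_i$ had an unresolved duel with another type. By Lemma 3(b), the conditional probability of failure is at most
$$\sum_i\mathbf 1\{J_i>1/\varepsilon\}+2e^2\sum_{i\ne i'}\exp\!\big(-g_{ii'}^2/(8\eta_{J_i}^2)\big).$$
Under the prior, $g_{ii'}$ has density at most $2$ and is independent of $J_i$. Each exponential therefore has mean at most $C\,\mathbb E\eta_{J_i}$. Moreover,
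$$\mathbb P(J_i>j)=\mathbb E(1-\alpha_i)^j=\frac{K-1}{K-1+j}.$$
Hence $\mathbb P(J_i>Ks)\le1/s$ for all $s>0$. This gives $\mathbb E\eta_{J_i}\le4\varepsilon$ and $\mathbb P(J_i>1/\varepsilon)\le K\varepsilon$, and (b) follows.

For (c), Lemma 3(c) bounds the expected length of a duel within one type by $6\eta^{-2}$. Between two types it gives the bound
$$\frac{6\lambda}{\eta\max(g,\eta)}\le6\lambda\,\eta^{-7/5}g^{-3/5}.$$
The expected number of plays is thus at most $C\sum_j\big(\eta_j^{-2}+\lambda_j\eta_j^{-7/5}V(\nu)\big)$. Because $\frac34\cdot\frac75>1$ and $\beta\le1/K$,
$$\sum_j\eta_j^{-2}\le3K\varepsilon^{-2},\qquad\sum_j\lambda_j\eta_j^{-7/5}\le CK\varepsilon^{-7/5}\log(1/\beta).\qquad∎$$

## F Proof of Theorem 4

By Lemmas 4 and 5, PLAY$(\emptyset,m)$ has Bayes regret at most $2m+60n/m$. This proves the second assertion and the case $n<K^{10}$.

Now let $n\ge K^{10}$, and write $Q=K^{5/3}n^{1/3}\le\sqrt n$. The definition of $\bar r$ gives
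$$2^{\bar r}K^5\le Q,\qquad n/m_{\bar r}\le4Q.$$
We may overestimate the regret by letting the censuses run past the horizon, charging $1$ for each of their plays, and then running PLAY for $n$ further periods.

Let $F_r(\nu)$ be the probability that census $r$ is reached. By Lemma 6(b), $\int F_r\,d\Pi_K\le p_r:=C2^{-r}$. Given $\nu$, each census is independent of the earlier ones.

### F.1 Upper bounding the cost of the censuses

Split each term of $V$ according to whether $g_{ii'}<p_r$. This gives
$$\int F_rV\,d\Pi_K\le K\Big(p_r\cdot p_r^{-3/5}+\int_0^{p_r}2g^{-3/5}\,dg\Big)=6Kp_r^{2/5}.$$
By Lemma 6(c), the average number of census plays is at most
$$C\sum_{r=0}^{\bar r}\Big(Kp_r\varepsilon_r^{-2}+K^2p_r^{2/5}\varepsilon_r^{-7/5}\log\frac1{\beta_r}\Big)
\le C\sum_{r=0}^{\bar r}2^r\Big(K^5+K^{24/5}(\log K+\bar r-r)\Big).$$
The right side is at most $C2^{\bar r}K^5\le CQ$.

### F.2 Upper bounding the cost of PLAY

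We average the three terms of Lemma 4. The first contributes at most $2\sum_rp_rm_r\le CQ$.

The second contributes at most $K\int U\,d\Pi_K\le CK^3\log^2n$. This is at most $CQ$, since $K^{4/3}\le n^{2/15}$.

For the third, Lemma 6(a) shows that census $r$ returns a set without an optimal arm with probability at most $\beta_r$, on every instance. We bound the probability of reaching step 4 by one. By Lemma 5, the contribution is at most
$$60n\Big(\sum_{r=0}^{\bar r}\frac{\beta_r}{m_r}+\frac1{m_{\bar r}}\Big)\le\frac{180n}{m_{\bar r}}\le CQ.\qquad∎$$

## G Proof of Theorem 5

The bound $n\Delta$ is trivial, and it implies the other bound when $\Delta<1/n$. Assume $\Delta\ge1/n$.

Some permitted $h$ satisfies $\Delta/8<2^{-h}\le\Delta/4$. By Lemma 3(b), each trial ends in commitment with probability at least $c\,\alpha_*(1-\alpha_*)\Delta^2$. By Lemma 3(c), for any pair of arms with gap $g$, the expected length of the duel is at most
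$$\sum_{h:\,2^{-h}\ge g}6+\sum_{h:\,2^{-h}<g}\frac{8\cdot2^{-h}\log n}g\le C\log n.$$
A trial involves an inferior arm with probability at most $2(1-\alpha_*)$. Its expected regret is therefore at most $C(1-\alpha_*)\Delta\log n$. By Wald's identity, the expected regret before commitment is at most $C\log n/(\alpha_*\Delta)$.

At most $n$ trials begin within the horizon. By Lemma 3(a), each leads to a wrong commitment with probability at most $2n^{-4}$. Wrong commitments thus add at most $1$ to the regret, and the first claim follows.

Under $\Pi_2$, instances with $\alpha_*<1/n$ or $\Delta<1/n$ contribute at most $2$. The remaining instances contribute at most $C\log n\,\big(\int_{1/n}^1du/u\big)^2=C\log^3n$. ∎

## H Proof of Theorem 6

In this appendix, constants may depend on $(K,d,a)$. The symbol $\lesssim$ also hides powers of $1+\log n$.

### H.1 Lower bounds

The first play has positive Bayes regret. Also, $\alpha_*\le1/(2n)$ with probability at least $cn^{-a}$, independently of $\Delta$. In that case none of the first $n$ arms is optimal with probability at least $1/2$. Hence $B_n(K,d,a)\ge cn^{\max(1-a,0)}$.

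Now let $d=1$ and $k=K-1\ge2$. Restrict $\xi$ to a set of positive measure on which:

- $\mu^*\in[3/4,7/8]$;
- all other means lie in $[1/4,1/2]$ and are separated by a positive constant;
- all proportions are at least $1/(2k)$.

Lemma 1 applies on this set. The density of the prior relative to $\Pi_K$ is proportional to $\prod_i\alpha_i^{a-1}$. It is at least $c$ at $\xi^{i,\theta,y}$ for $\theta\in[1/3,2/3]$, and at least $cx^{a-1}$ at $\xi_{x,z}$ for $x\le1/2$.

Apply (1) and (2) to the regret multiplied by this density, with $\varepsilon=c/\sqrt m$. This gives
$$B_n(K,1,a)\ge c\min\{\sqrt m,\ nm^{-a}\}.$$
The choice $m=\lceil n^{2/(1+2a)}\rceil$ yields $cn^{1/(1+2a)}$.

### H.2 A policy with a cutoff

The difference between the means of two given types has a bounded density. For $K=2$, the upper bound therefore follows by integrating Theorem 5. For the same reason, UCB1 on $K$ arms of distinct types has Bayes regret $\lesssim1$. Here we use its bound of $C\log n/g^2$ expected plays for an arm with gap $g$ (Auer et al., 2002).

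Let $K\ge3$. Give each arm with $s$ plays a total-variation ball of radius $\sqrt{\Lambda/s}$ around its empirical law. Choose $\Lambda=C\log n\geq 1$ so that, with probability at least $1-1/n$, all balls always contain the true laws. We work on this event, since its complement costs at most $1$. When $d=1$, the balls are intervals for the means.

Fix an integer $M\le n$. All arms start active. In phase $b=1,2,4,\dots$, bring each active arm $j\le\min(b,M)$ up to $\lfloor b/j\rfloor$ plays. Then apply the following rules.

1. If $K$ played arms have pairwise disjoint balls, switch permanently to UCB1 on them.
2. Otherwise, if $d=1$ and $b\ge M$, deactivate every arm whose interval lies strictly below that of another active arm.

The number of plays through phase $b$ is $\lesssim b$. Any switch selects $K$ distinct types, so it remains to bound the regret before the switch.

Order the types by decreasing mean. Let $J_i$ be the first arm of type $i$, and let $J=\max_iJ_i$. Let $\delta$ now be the smallest total-variation distance between two types, and set $H=100\Lambda J/\delta^2$. If $H\le M$, the arms $J_i$ have radii below $\delta/4$ by the first phase $b\ge H$. The switch has then occurred, at cost $\lesssim H$.

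The variables $J$ and $\delta$ are independent, with $\mathbb P(J>j)\le Cj^{-a}$ and $\mathbb P(\delta<y)\le Cy^d$. For $\gamma=\min(a,d/2,1)$, it follows that
$$\mathbb E\min(H,M)\lesssim M^{1-\gamma}\ \mathbb E\big[\min(J,M)^\gamma\big]\ \mathbb E\big[\min(\delta^{-2},M)^\gamma\big]\lesssim M^{1-\gamma}.\tag{7}$$
Taking $M=n$ proves the theorem when $d\ge2$ or $a\le1/2$.

### H.3 The case $d=1$ and $a>1/2$

Take $M=\lceil n^{2/(1+2a)}\rceil$. We show that the Bayes regret is $\lesssim\sqrt M$. The event $H\le M$ is covered by (7). The event $J_1>M$ contributes at most $CnM^{-a}\le C\sqrt M$. Assume from now on that $J_1\le M<H$.

Let $s_i$ be the gap between the $i$th and $(i+1)$th means. Set $\bar s_i=\max(s_i,1/n)$ and $A_i=\{100\Lambda J>Ms_i^2\}$. At least one $A_i$ occurs. The $s_i$ have a bounded joint density and $\mathbb E\sqrt J<\infty$, so
$$\mathbb E\big[\mathbf 1_{A_i}\,M/\bar s_{i'}\big]\lesssim\sqrt M\qquad\text{whenever }i\ne i'.\tag{8}$$

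Arm $J_1$ is never deactivated. Unless the switch comes first, all arms with gap $g$ are therefore inactive after the first phase $b\ge100\Lambda M/g^2$. Their total cost is $\lesssim M/\max(g,1/n)$.

Types $3,\dots,K$ have $g\ge\max(s_1,s_2)$. On each $A_i$, (8) covers them with a choice of $i'\in\{1,2\}\setminus\{i\}$. It also covers type $2$ on each $A_i$ with $i\ge2$.

It remains to treat type $2$ when only $A_1$ occurs. Then $J\le M$. From the first phase $b\ge M$ onward, the intervals of $J_2,\dots,J_K$ are disjoint and correctly ordered. If the interval of $J_2$ ever lies strictly below another interval, rule 1 applies. So $J_2$ stays active until the switch, which occurs by the first phase $b\ge H=100\Lambda J/s_1^2$. The cost of type $2$ is therefore
$$\lesssim J/\bar s_1\le\sqrt{MJ}/\bar s_1,$$
whose mean is $\lesssim\sqrt M$. ∎
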